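# When does rearrangement find the sharp bound on an expected product?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernard, Chen, Rüschendorf and Vanduffel approximate the largest value $M$ of $\mathbb E(X_1\cdots X_d)$ under given marginals by enforcing a necessary condition: the product over a block of variables is comonotonic with the product over the other variables. We determine how far this condition guarantees optimality. Let the marginals be continuous and symmetric about zero, with interval supports and finite $d$-th moments. Then blocks of one and two variables suffice in every dimension $d\ge3$. Single variables suffice for all such marginals if and only if $d\le4$, and the fraction of $M$ that they guarantee has exact order $1/d$. Already for coskewness, sufficiency fails if symmetry, continuity or the interval support is dropped.

## 1 Introduction

Bernard et al. (2023) study the extreme values of $\mathbb E(X_1\cdots X_d)$ when only the marginal distributions are known. For $d=3$ and standardized variables, these are the bounds on coskewness. They solve the problem for symmetric marginals. For general marginals they note that, at a maximizer, complementary blocks of variables have comonotonic products, and they rearrange blocks of columns of a matrix until this holds. The evidence that the result is close to optimal is numerical.

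Their method is a multiplicative version of the rearrangement algorithm of Puccetti and Rüschendorf (2012) and of its block version (Bernard and McLeish, 2016). The stopping condition corresponds to the $\Sigma$-countermonotonicity of Puccetti and Wang (2015). For sums, such algorithms can stop at arrangements that are not optimal, and the underlying discrete problem is NP-hard (Haus, 2015). In optimal transport, the same condition is the two-point monotonicity used by Pass (2012). The general sufficient criterion, cyclical monotonicity, involves arbitrarily many points (Griessler, 2018).

Later work on products concerns the relation between coskewness and correlation (Bernard et al., 2024), attainability of the bound given by absolute values (Blier-Wong and Chen, 2026), and pairwise independent variables (Gvozdev and Kolesnikov, 2026). We know of no guarantee for the couplings at which rearrangement stops when the factors take both signs.

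We first consider *regular* marginals: continuous, symmetric about zero, supported on an interval and with finite $d$-th moment. They may differ from one another. We prove that the necessary condition is then sufficient, and that only blocks of size at most two need to be checked. We then show exactly when the block size can be lowered to one: this works for $d\le4$ and fails for every $d\ge5$. Single variables always guarantee the fraction $1/(2d+2)$ of the maximum, while for $d\ge10$ they cannot guarantee more than $4/(d-4)$. The proofs order the outcomes by their product and follow the accumulated imbalance between positive and negative signs. Blocks of size two force the $\ell^1$ norm of this imbalance to be convex.

Next we apply this to the algorithm. For regular marginals, and when run until no block improves it, the algorithm converges to the sharp bound as the number of rows grows, from any initial arrangement. Three examples with $d=3$ show that the assumptions on the shape of the marginals are needed. For the lognormal marginals considered by Bernard et al. (2023), the necessary condition holds at a coupling with coskewness below $0.52$, although the maximum exceeds $6.18$.

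Section 2 fixes the notation. Section 3 contains the bounds and the constructions, and Section 4 the applications.

## 2 Problem setting

Let $d\ge3$. A *coupling* is a vector $X=(X_1,\dots,X_d)$ with $X_i\sim F_i$. For $x\in\mathbb R^d$ and $I\subset\{1,\dots,d\}$, write
$$x_I=\prod_{i\in I}x_i,\qquad x_{-i}=\prod_{j\ne i}x_j,\qquad \pi(x)=\prod_{i=1}^d x_i .$$
All marginals have finite $d$-th absolute moments, and $M$ is the supremum of $\mathbb E\pi(X)$ over couplings. Changing the sign of $X_1$ turns the minimum problem into this one, so we treat only the maximum.

Let $G_i$ be the distribution function of $|X_i|$, and let $q_i=G_i^{-1}$. If $F_i$ is regular, then $q_i:[0,1]\to[0,\infty]$ is continuous and strictly increasing, with $q_i(0)=0$. For marginals symmetric about zero, Theorem 3.1 of Bernard et al. (2023) states that
$$M=\int_0^1\prod_{i=1}^d q_i(u)\,du. \tag{2.1}$$

**Definition 2.1 (Stationarity).** A coupling is *$k$-stationary* if
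$$(x_I-y_I)(x_{I^c}-y_{I^c})\ge0 \tag{2.2}$$
for all $x,y$ in its support and all $I$ with $1\le|I|\le k$.

Every maximizer satisfies (2.2) for all $I$ (Bernard et al., 2023, Lemma 3.3). Indeed, otherwise recoupling the two blocks so that their products are comonotonic would strictly increase the expectation. For $d=3$, taking complements shows that 1-stationarity is already the full condition.

The guarantee given by single variables is measured by
$$\rho_d=\inf\Big\{\frac{\mathbb E\pi(X)}{M}:\ X\text{ is 1-stationary with regular marginals}\Big\}.$$

A sign vector $\sigma\in\{-1,1\}^d$ is *even* if $\pi(\sigma)=1$, and *odd* otherwise. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=0$.

## 3 Lower and upper bounds for stationary couplings

### 3.1 The imbalance of signs

In this subsection $X$ is 1-stationary with regular marginals. Let $\Gamma$ be its support with the points having a zero coordinate removed, so that $X\in\Gamma$ a.s. Put $\sigma(x)=\operatorname{sgn}x$. We call $x\in\Gamma$ *positive* or *negative* according to the sign of $\pi(x)$.

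**Lemma 3.1 (Two points).** *Let $x,y\in\Gamma$.*

1. *If (2.2) holds for $I$, $0<\pi(x)\le\pi(y)$ and $x_Iy_I>0$, then $|x_I|\le|y_I|$.*
2. *Let $x_iy_i>0$ and $\pi(y)>0$. Then $\pi(x)\le|x_i||y_{-i}|$ if $|x_i|<|y_i|$, and $\pi(x)\ge|x_i||y_{-i}|$ if $|x_i|>|y_i|$. In particular, $|x_i|\le|y_i|$ if $x$ is negative.*
3. *If $x_iy_i<0$ and $\pi(y)<0$, then $\pi(x)>0$ and $|x_{-i}|\ge|y_{-i}|$.*

*Proof.* In (1), the four block products have the same sign, so $(|x_I|-|y_I|)(|x_{I^c}|-|y_{I^c}|)\ge0$. Thus $|x_I|>|y_I|$ would give $\pi(x)>\pi(y)$.

In (2) and (3), put $\varepsilon=\operatorname{sgn}x_i$. In both cases $\varepsilon y_{-i}=|y_{-i}|$, so (2.2) reads
$$(|x_i|-\varepsilon y_i)\Big(\frac{\pi(x)}{|x_i|}-|y_{-i}|\Big)\ge0 .$$
The first factor equals $|x_i|-|y_i|$ in (2) and is positive in (3). ∎

Let $v=\mathbb P(\pi(X)<0)$. By (3), all negative points have the same odd sign vector $\tau$, so $v\le1/2$. By (1), a positive value of $\pi(x)$ leaves at most two possible values of $x_1$. Hence $\pi(X)$ has no atom in $[0,\infty)$.

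Define the *level* of a positive point by $t(x)=\mathbb P(\pi(X)\le\pi(x))$, and give negative points the level $v$. Then $T=t(X)$ satisfies $\mathbb P(T\le t)=t$ for $t\in[v,1]$. For such $t$ and $\varepsilon=\pm1$, put
$$\beta(t)=\mathbb E[\sigma(X);\,T\le t],\qquad N(t)=\sum_{i=1}^d|\beta_i(t)|,$$
$$r_i^\varepsilon(t)=t+\varepsilon\beta_i(t)=2\,\mathbb P(\sigma_i(X)=\varepsilon,\ T\le t).$$
Each $\beta_i$ is 1-Lipschitz, and $\beta(1)=0$ by symmetry. Also $\beta(v)=v\tau$, read as $0$ if $v=0$.

**Lemma 3.2 (Levels).**

1. *If $x$ is positive and $\varepsilon=\sigma_i(x)$, then $|x_i|=q_i(r_i^\varepsilon(t(x)))$.*
2. *If $v>0$, there is $v'>v$ such that, for every positive $x$ with $t(x)<v'$, the vector $\sigma(x)$ differs from $\tau$ in exactly one coordinate. Each coordinate plays this role with positive probability on $\{v<T<t\}$, for every $t\in(v,v')$.*
3. *For $v<t<1$ we have $0<q_i(r_i^\varepsilon(t))<\infty$.*

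*Proof.* Call $\{x\in\Gamma:\sigma_i(x)=\varepsilon\}$ the *side* $(i,\varepsilon)$.

(1) On this side, Lemma 3.1 shows that $\pi(X)\le\pi(x)$ implies $|X_i|\le|x_i|$, and that $\pi(X)>\pi(x)$ implies $|X_i|\ge|x_i|$. The events $\{\pi(X)\le\pi(x)\}$ and $\{T\le t(x)\}$ agree a.s. Since $F_i$ is continuous and symmetric, $r_i^\varepsilon(t(x))=G_i(|x_i|)$.

(2) On every side, $|X_i|$ takes arbitrarily small values. If the side $(i,\varepsilon)$ has no negative points, Lemma 3.1(2) with a fixed $y$ therefore gives
$$\mathbb P(\sigma_i(X)=\varepsilon,\ 0<\pi(X)<c)>0\qquad\text{for all }c>0. \tag{3.1}$$
Fix a negative point $z$. Suppose that positive points $x^n$ with $\pi(x^n)\downarrow0$ have a common sign vector that differs from $\tau$ in two coordinates $i$ and $j$. They are bounded by Lemma 3.1(1). By Lemma 3.1(3), $|x^n_j|\le\pi(x^n)/|z_{-j}|\to0$. Hence $x^n_{-i}\to0$, contradicting $|x^n_{-i}|\ge|z_{-i}|$.

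So there is $c>0$ such that $0<\pi(x)<c$ forces exactly one difference. Take $v'=\mathbb P(\pi(X)\le c)$. Applying (3.1) to the sides $(i,-\tau_i)$ gives $v'>v$ and the last assertion.

(3) If the side has negative points, then $r_i^\varepsilon(t)\ge2v>0$. Otherwise $r_i^\varepsilon(t)>0$ by (3.1).

Suppose that $q_i(r_i^\varepsilon(t))=\infty$. Then $X_i$ is unbounded and $r_i^\varepsilon(t)=1$. Thus $T\le t<1$ a.s. on the side, and $\pi(X)$ is bounded above there. The side contains a positive point $y$, by (2) if $v>0$ and trivially if $v=0$. Lemma 3.1(2) now bounds $|X_i|$ on the side, a contradiction. ∎

We can thus define continuous functions $a_i,e_i$ on $(v,1)$ by
$$\log q_i(r_i^\varepsilon(t))=a_i(t)+\varepsilon e_i(t),\qquad\varepsilon=\pm1. \tag{3.2}$$
A *state* is a pair $(t,\sigma)$ with $v<t<1$ that lies in the closure of $\{(t(x),\sigma(x)):x\text{ positive}\}$. Its sign vector is even.

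**Lemma 3.3 (States).**

1. *The states form a closed subset of $(v,1)\times\{-1,1\}^d$, and every level in $(v,1)$ has a state. For almost every $t$, $\beta'(t)$ is a convex combination of the sign vectors of the states at $t$.*
2. *We have $\operatorname{sgn}e=\operatorname{sgn}\beta$. If $\sigma_i=\varepsilon$ in all states over an interval, then $\varepsilon e_i$ is nondecreasing there.*
3. *Each $t_0\in(v,1)$ has a neighbourhood in which all states $(s,\sigma)$, $(t,\sigma')$ with $s<t$ satisfy*
$$\sigma\cdot e(t_0)\le\sigma'\cdot e(t_0). \tag{3.3}$$
*If $X$ is 2-stationary, the neighbourhood can be chosen so that also*
$$\sigma_ie_i(t_0)+\sigma_je_j(t_0)\le0\quad\text{whenever }i\ne j,\ \sigma_i\ne\sigma_i',\ \sigma_j\ne\sigma'_j. \tag{3.4}$$

*Proof.* Part (1) holds because $T$ has density one on $(v,1)$ and $\beta'(t)=\mathbb E[\sigma(X)\mid T=t]$ a.e. In (2), the signs agree because $q_i$ is strictly increasing. On the stated interval $\beta_i'=\varepsilon$, so $r_i^\varepsilon$ increases and $r_i^{-\varepsilon}$ is constant.

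For (3), consider the inequality
$$\sum_{i\in I}\big(a_i(s)+\sigma_ie_i(s)\big)\le\sum_{i\in I}\big(a_i(t)+\sigma'_ie_i(t)\big).$$
For states coming from points $x,y$, it says that $|x_I|\le|y_I|$. It holds for $I=\{1,\dots,d\}$ by the definition of levels. If $X$ is 2-stationary, it holds for $I=\{i,j\}$ as in (3.4), by Lemma 3.1(1). By continuity it extends to all states with $s<t$.

If $\sum_{i\in I}(\sigma_i-\sigma_i')e_i(t_0)>0$, this inequality fails for all $s,t$ near $t_0$. There are only finitely many triples $(I,\sigma,\sigma')$, so (3.3) and (3.4) follow. ∎

Call $t_0$ *good* if, in some neighbourhood of $t_0$, all states $(s,\sigma)$, $(t,\sigma')$ with $s<t$ satisfy
$$\sigma\cdot w\le\sigma'\cdot w,\qquad\text{where }w=\operatorname{sgn}e(t_0). \tag{3.5}$$

**Lemma 3.4 (Convexity).** *For even vectors $\sigma,\sigma'$, (3.4) implies (3.5). If every level in an open interval is good, then $N$ is convex on that interval.*

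*Proof.* The set $D$ of coordinates in which $\sigma$ and $\sigma'$ differ has even size, and $(\sigma-\sigma')\cdot w=2\sum_{i\in D}\sigma_iw_i$. If one term of this sum is $+1$, then (3.4) forces all the others to be $-1$, and there is at least one other. So the sum is nonpositive.

Near a good level $t_0$, the function $w\cdot\beta$ is convex, by (3.5) and Lemma 3.3(1). Moreover $N\ge w\cdot\beta$, with equality at $t_0$. Hence $N(t_0-h)+N(t_0+h)\ge2N(t_0)$ for all small $h$. A continuous function with this property at every point is convex: after adding $\eta t^2$ with $\eta>0$ and subtracting any affine function, it has no interior local maximum. ∎

### 3.2 Blocks of size two

**Theorem 3.1 (Sufficiency).** *For a coupling $X$ of $d\ge3$ regular marginals, the following are equivalent.*

1. *$\mathbb E\pi(X)=M$.*
2. *$X$ is 2-stationary.*
3. *Almost surely, $\pi(X)>0$ and $G_1(|X_1|)=\dots=G_d(|X_d|)$.*

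*Proof.* The implications (3)⇒(1)⇒(2) follow from Section 2. Assume (2). By Lemmas 3.3 and 3.4, $N$ is convex on $[v,1]$.

Suppose that $v>0$. Just above $v$ we have $N=\tau\cdot\beta$, and Lemma 3.2(2) gives $N'=d-2>0$. Convexity then contradicts $N(1)=0$.

So $v=0$. The nonnegative convex function $N$ vanishes at $0$ and $1$, hence everywhere. Lemma 3.2(1) gives $|X_i|=q_i(T)$ for all $i$. ∎

### 3.3 Single variables: lower bounds

**Theorem 3.2 (Dimensions three and four).** *For $d\in\{3,4\}$, every 1-stationary coupling of regular marginals attains $M$. Thus $\rho_3=\rho_4=1$.*

*Proof.* The case $d=3$ is Theorem 3.1. Let $d=4$. In a state $(t,\sigma)$, call coordinate $i$ *ahead* if $\sigma_ie_i(t)>0$ and *behind* if $\sigma_ie_i(t)<0$. Put
$$H=\sigma\cdot e(t),\qquad \nu=\sigma\cdot\operatorname{sgn}e(t).$$
So $\nu$ is the number of coordinates ahead minus the number behind.

Two even vectors with $\sigma'\ne\pm\sigma$ differ in exactly two coordinates, and then (3.3) is the same as (3.4). Hence (3.3) implies (3.5) unless $\sigma'=-\sigma$. By closedness, every sign vector that occurs near enough to a level also occurs at that level. Therefore a level is good if all its states have $H>0$.

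*Step 1: no state has both $H>0$ and $\nu>0$.* Suppose that $(t_0,\sigma)$ does, and let $w=\operatorname{sgn}e(t_0)$. By (3.3), slightly later states $(t,\sigma')$ satisfy $\sigma'\cdot e(t_0)>0$. They therefore have $H>0$ and $\sigma'\ne-\sigma$, and so $\sigma'\cdot w\ge1$. It follows that $N(t)\ge N(t_0)+t-t_0$ for $t$ slightly above $t_0$.

Let $(t_0,t_1)$ be the maximal interval over which all states have $H>0$. On it $N$ is convex, so $N'\ge1$ a.e. Hence $t_1<1$ and $e^*:=e(t_1)\ne0$.

Every state $(t,\sigma)$ over this interval has $\nu\ge1$. Indeed, $t$ is good, so for $s$ slightly below $t$,
$$t-s\le N(t)-N(s)\le \operatorname{sgn}e(t)\cdot(\beta(t)-\beta(s))\le(t-s)\nu .$$
In particular, at most one coordinate is behind.

By maximality and closedness, some state at $t_1$ has $H\le0$. Let $J=(t_1-\delta,t_1)$ with $\delta$ small. Every state $(t,\sigma)$ over $J$ has $\sigma\cdot e^*\le0$ by (3.3). It also has $\sigma\cdot e^*\ge0$, because $H>0$ and $e$ is continuous. So $\sigma\cdot e^*=0$, and $\sigma_ie_i^*<0$ for some $i$. Any such $i$ is behind at $t$. It is therefore unique, and
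$$|e_i^*|=\sum_{j\ne i}|e_j^*|. \tag{3.6}$$

If a coordinate $j$ is never behind over $J$, then $|e_j|$ is nondecreasing on $J$. This follows from Lemma 3.3(2) on each component of $J\cap\{e_j\ne0\}$. There are now two cases.

- Only one index $i$ satisfies (3.6). Then $i$ is always behind over $J$, so $|e_i|$ is nonincreasing, and the other coordinates are never behind. Thus $H=\sum_{j\ne i}|e_j|-|e_i|$ is positive and nondecreasing on $J$. But it tends to $0$ at $t_1$.
- Two indices satisfy (3.6), say $1$ and $2$. Then $e_3^*=e_4^*=0$, and coordinates $3$ and $4$ are never behind over $J$. So $e_3=e_4=0$ on $J$. With one coordinate behind, this gives $\nu\le0$.

Both cases are contradictory.

*Step 2: $v=0$.* Suppose that $v>0$. On an interval just above $v$, we have $\operatorname{sgn}e=\tau$, and each state has exactly one coordinate $i$ behind. Thus $\nu=2$, and Step 1 gives $|e_i|\ge\sum_{j\ne i}|e_j|$. So $i$ is the unique index with the largest $|e_i(t)|$. By continuity it is the same throughout the interval. This contradicts Lemma 3.2(2).

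*Step 3: $H\nu\le0$ in every state.* Step 1 used only $\beta(1)=0$, parts (1) and (2) of Lemma 3.3, and (3.3). Since $\beta(0)=0$, these properties also hold for the functions $-\beta(1-t)$ and $-e(1-t)$, with each state $(t,\sigma)$ moved to $(1-t,\sigma)$. This reversal changes the signs of $H$ and $\nu$. Hence no state has both $H<0$ and $\nu<0$.

*Step 4: $N\equiv0$.* Let $O=\{t:\beta_1\beta_2\beta_3\beta_4(t)<0\}$, and suppose that $(b,c)$ is a component of $O$. A state over $(b,c)$ has either exactly one coordinate behind or exactly one ahead. By Step 3, this exceptional coordinate $i$ satisfies
$$|e_i|\ge\sum_{j\ne i}|e_j|. \tag{3.7}$$
As in Step 2, $i$ is the same throughout $(b,c)$. Hence only two opposite sign vectors can occur. There are constants $C_j$ and a continuous function $\lambda$ on $[b,c]$ such that
$$|\beta_i|=C_i-\lambda,\qquad|\beta_j|=C_j+\lambda\quad(j\ne i).$$

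Since $|\beta_i|+|\beta_j|$ is a positive constant, $\beta$ is nonzero at $b$ and $c$. So both endpoints lie in $(0,1)$, and (3.7) shows that $\beta_i\ne0$ there. As the endpoints are not in $O$, $\min_{j\ne i}|\beta_j|=0$ at both. Thus $\lambda(b)=\lambda(c)$, and
$$N(b)=N(c)>0. \tag{3.8}$$

Next, $N'=\operatorname{sgn}\beta\cdot\beta'$ vanishes a.e. outside $O$. To see this, let $t\notin O$.

- If $\beta(t)$ has four nonzero coordinates, the number behind is even, and Step 3 forces $\nu=0$ in every state at $t$.
- If it has at most two, Step 3 again forces $\nu=0$.
- Suppose it has exactly three, with $\beta_4(t)=0$. Step 3 forces $\nu=\pm1$ and (3.7) for the exceptional coordinate. This determines $(\sigma_1,\sigma_2,\sigma_3)$ up to a common sign, and hence determines the even vector $\sigma$ up to sign. So $\beta'(t)$ is a multiple of a sign vector. Since $\beta_4'=0$ a.e. on $\{\beta_4=0\}$, we get $\beta'(t)=0$ for almost all such $t$.

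Integrating $N'$ from $0$ and using the equality in (3.8) gives $N=0$ outside $O$. The strict inequality in (3.8) then shows that $O$ is empty. So $N\equiv0$, and $|X_i|=q_i(T)$ for all $i$. ∎

**Theorem 3.3 (Lower bound).** *For every $d\ge3$, each 1-stationary coupling of regular marginals satisfies $\mathbb E\pi(X)\ge M/(2d+2)$.*

*Proof.* We first bound $v$, assuming $v>0$. For $v<t<2v$ we have $\tau_i\beta_i(t)\ge2v-t>0$. Thus $-\tau$ is the unique sign vector minimizing $\sigma\cdot e(t)$.

Suppose that $-\tau$ occurs in a state over $(v,2v)$. By closedness and Lemma 3.2(2), there is a first such level $t_0>v$. By (3.3), slightly earlier states also have sign vector $-\tau$, a contradiction.

So on the event $\{v<T<2v\}$, which has probability $v$, some coordinate has sign $\tau_i$. Since $\mathbb P(\sigma_i(X)=\tau_i,\ \pi(X)>0)=\frac12-v$, we obtain $v\le d(\frac12-v)$. Hence, also when $v=0$,
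$$1-2v\ge\frac1{d+1}.$$

Let $A=\{|X_1|\le q_1(2v)\}$. By Lemma 3.1(2), the negative points occupy the lowest part of the side $(1,\tau_1)$, so $\pi(X)>0$ a.s. outside $A$. If $v>0$, then conditionally on $A$ the variable $X_1$ is centred and comonotonic with $X_{-1}$. Hence $\mathbb E[\pi(X);A]\ge0$.

Finally, $|\beta_i(t)|\le1-t$. On $\{T>\frac12+v\}$ we therefore have $|X_i|\ge q_i(2T-1)>q_i(2v)$, and this event is disjoint from $A$. Since the $q_i$ are increasing,
$$\mathbb E\pi(X)\ge\int_{1/2+v}^1\prod_i q_i(2t-1)\,dt=\frac12\int_{2v}^1\prod_iq_i(u)\,du\ge\frac{1-2v}{2}M\ge\frac M{2d+2}.\qquad∎$$

### 3.4 Single variables: upper bounds

To construct examples, we prescribe the signs as a function of the level. It is convenient not to normalize the levels.

Let $T$ be uniform on an interval $(\alpha,\omega)$, divided into finitely many subintervals called *stages*. Let $\sigma$ be a random sign vector with $\mathbb E\sigma=0$ whose conditional law given $T$ is constant on each stage. Let $Q_i$ be continuous and nondecreasing on $[\alpha,\omega]$, with $Q_i(\alpha)=0$ and $Q_i>0$ elsewhere. Define
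$$\beta(t)=\int_\alpha^t\mathbb E[\sigma\mid T=s]\,ds,\qquad r_i^\varepsilon(t)=t+\varepsilon\beta_i(t),\qquad X_i=\sigma_iQ_i\big(r_i^{\sigma_i}(T)\big). \tag{3.9}$$

We have $r_i^\varepsilon(t)=\alpha+(\omega-\alpha)\mathbb P(T\le t\mid\sigma_i=\varepsilon)$. So, given $\sigma_i=\varepsilon$, the variable $r_i^\varepsilon(T)$ is uniform on $(\alpha,\omega)$. Hence $X_i$ is symmetric, and its law is regular if $Q_i$ is strictly increasing. Define $a_i$ and $e_i$ by (3.2) with $Q_i$ in place of $q_i$.

**Lemma 3.5 (Construction).** *Let $\alpha'$ be the left endpoint of a stage. Suppose that on $(\alpha',\omega)$ all $r_i^\varepsilon$ exceed $\alpha$, only even sign vectors are used, and:*

1. *at each $t$ in a stage, $\sigma\cdot e(t)$ has the same value $H(t)$ for all $\sigma$ used in that stage;*
2. *$H$ has no downward jump between stages.*

*Then the law of $X$ given $T>\alpha'$ is 1-stationary.*

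*Proof.* On $\{T>\alpha'\}$ we have $\pi(X)=p(T)$, where $p=\exp(\sum_ia_i+H)$. Fix $i$ and $\varepsilon$, and put $f=Q_i\circ r_i^\varepsilon$, a continuous nondecreasing function.

We claim that $p/f$ is nondecreasing. In a stage that uses a vector with $\sigma_i=\varepsilon$, it equals $\prod_{j\ne i}Q_j\circ r_j^{\sigma_j}$. In any other stage, $f$ is constant and $p$ is a product of nondecreasing functions. Between stages, (2) applies.

On $\{\sigma_i=\varepsilon\}$, the pair $(X_i,X_{-i})$ equals $\varepsilon\,(f(T),p(T)/f(T))$. Its values thus lie on two nondecreasing curves, one in the positive quadrant and one in the negative quadrant. This gives (2.2) for $I=\{i\}$. ∎

**Theorem 3.4 (Failure from dimension five).** *For every $d\ge5$ there is a 1-stationary coupling of bounded regular marginals that does not attain $M$. Thus $\rho_d<1$.*

*Proof.* Take $\alpha=\alpha'=-1$. On the first stage $(-1,0)$, let $\sigma$ be uniform on the even vectors, and put $Q_i(r)=1+r$ for $r\in[-1,0]$. Then $\beta=e=0$ on this stage. Below, a *type* is a set of sign vectors, and $\sigma$ is uniform within each type.

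*The case $d=5$.* Type $(a,b)$ has $a$ minus signs in the first coordinate and $b$ among the other four. Thus $\beta_2=\dots=\beta_5$.

| Stage | Types and probabilities | $(\beta_1,\beta_2)$ at its end |
|---|---|---|
| $(0,5)$ | $(1,1)$ with $1/5$; $(0,2)$ with $4/5$ | $(3,\ 1/2)$ |
| $(5,7)$ | $(1,1)$ | $(1,\ 3/2)$ |
| $(7,16)$ | $(1,1)$ with $5/9$; $(0,4)$ with $4/9$ | $(0,\ 0)$ |

Let $\log Q_1$ have slope $9$ on $[0,16]$. For $j\ge2$, let $\log Q_j$ have slope $54$ on $[0,11/2]$ and slope $2$ on $[11/2,16]$.

For $0\le t\le5$, both numbers $t\pm\beta_2(t)$ lie in $[0,11/2]$, so $e_1=e_2=27t/5$. For $7\le t\le16$, both lie in $[11/2,16]$, so $e_1=3e_2=16-t$.

The types $(1,1)$, $(0,2)$ and $(0,4)$ give $\sigma\cdot e=-e_1+2e_2$, $e_1$ and $e_1-4e_2$, respectively. So condition (1) of Lemma 3.5 holds. Type $(1,1)$ is used in all three stages and $e(0)=0$, so $H$ is continuous.

*The case $d=6$.* Type $(a,b)$ now has $a$ minus signs among the first three coordinates and $b$ among the last three. On $[0,18]$, let every $\log Q_i$ have slope $1$, except that for $i\le3$ the slope on $[8,10]$ is $15$.

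| Stage | Type | $H$ | $(\beta_1,\beta_4)$ at its end | $(e_1,e_4)$ at its end |
|---|---|---|---|---|
| $(0,6)$ | $(1,1)$ | $e_1+e_4$ | $(2,2)$ | $(2,2)$ |
| $(6,9)$ | $(2,0)$ | $-e_1+3e_4$ | $(1,5)$ | $(15,5)$ |
| $(9,12)$ | $(1,3)$ | $e_1-3e_4$ | $(2,2)$ | $(2,2)$ |
| $(12,18)$ | $(2,2)$ | $-e_1-e_4$ | $(0,0)$ | $(0,0)$ |

Again $H$ is continuous, with values $0,4,0,-4$ at $t=0,6,9,12$.

*Larger $d$.* Append two coordinates with a common fair sign, independent of everything else, and with $Q_i(r)=1+r$. They have $\beta_i=e_i=0$, and the sign vectors remain even. This passes from $d$ to $d+2$.

All these couplings are 1-stationary by Lemma 3.5. If one of them were optimal, Theorem 3.1 would make $\sigma_i\beta_i(T)$ a.s. the same for all $i$. But these numbers take both signs on the stage $(5,7)$ of the first example, and on the stage $(6,9)$ of the second. ∎

The next construction shows that the order in Theorem 3.3 cannot be improved. Its product is negative with probability close to $1/2$ when $d$ is large.

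**Theorem 3.5 (Upper bound).** *For $d\ge10$,*
$$\frac1{2d+2}\le\rho_d\le\frac4{d-4}.$$

*Proof.* Only the upper bound remains. Let $\ell$ be the odd number in $\{d-4,d-3\}$. Then $2\ell>d+2$. For small $\delta>0$, put
$$c=d-\ell+\frac{(d-2)\delta}{2\ell},\qquad V=\ell-c-\Big(1-\frac2d\Big)\delta>0 .$$
Fix an odd vector $\tau$. Type $(a,b)$ now differs from $\tau$ in $a$ of the first two coordinates and in $b$ of the other $d-2$. Write $u_i=\tau_i\beta_i$ and $E_i=\tau_ie_i$. Starting at $\alpha=0$, use the following stages.

| Stage | Length | Sign vector | $(u_1,u_3)$ at its end |
|---|---|---|---|
| 0 | $V$ | $\tau$ | $(V,\ V)$ |
| 1 | $\delta$ | $\tau$ with one uniformly chosen sign reversed | $(\ell-c,\ \ell-c)$ |
| 2 | $\delta$ | type $(1,0)$ | $(\ell-c,\ \ell-c+\delta)$ |
| 3 | $c$ | type $(0,\ell)$ | $\big(\ell,\ \ell(2\ell-d-2)/(d-2)\big)$ |
| 4 | $\ell$ | type $(2,\ell-2)$ | $(0,\ 0)$ |

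Let $R_1$ be the value of $t+u_1(t)$ at the end of stage 1. Let $R_3$ be the value of $t+u_3(t)$ at the end of stage 2. Then $2V<R_1<R_3$. For constants $K_1,K_3>0$, put
$$Q_1(r)=Q_2(r)=r\,e^{K_1(r-R_1)_+},\qquad Q_3(r)=\dots=Q_d(r)=r\,e^{K_3(r-R_3)_+}.$$

We check Lemma 3.5 with $\alpha'=V$. For type $(a,b)$,
$$\sigma\cdot e=\tau\cdot e-2(aE_1+bE_3).$$
In stage 1 we have $E_1=E_3$. So condition (1) holds, and $H$ is continuous between stages 1 and 2. Two junctions remain.

- At the end of stage 2 we need $E_1\ge\ell E_3$. There $E_3$ does not depend on $K_1$ or $K_3$, and $t+u_1>\max(R_1,t-u_1)$. So the inequality holds for large $K_1$.
- At the end of stage 3 we need $E_3\ge E_1$. There $u_3>0$, and $t+u_3>R_3$ because $\ell<d-2$. So, with $K_1$ fixed, the inequality holds for large $K_3$.

On stage 0, each $|X_i|$ is uniform on $(0,2V)$. Recouple these absolute values so that their expected product is minimal, which is possible by compactness. The marginals do not change. On stage 0, $|X_i|$ and $|X_{-i}|$ are now antimonotonic, by the necessary condition for a minimum.

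The pair $(\tau_iX_i,\tau_iX_{-i})$ is therefore comonotonic on each of the following three events, and lies in the set shown.

| Event | Set |
|---|---|
| $T>V,\ \sigma_i=-\tau_i$ | $(-\infty,0]\times(-\infty,-(2V)^{d-1}]$ |
| $T<V$ | $[0,2V]\times[-(2V)^{d-1},0]$ |
| $T>V,\ \sigma_i=\tau_i$ | $[2V,\infty)\times[0,\infty)$ |

For the first row, $|X_{-i}|$ is nondecreasing in $T$ by the proof of Lemma 3.5, and in stage 1 all its factors are at least $2V$. The three sets are ordered coordinatewise. Hence $X$ is 1-stationary.

For $\theta>0$, the map $x\mapsto\operatorname{sgn}(x)|x|^\theta$ is increasing and multiplicative. Applying it to all coordinates preserves regularity and 1-stationarity. As $\theta\downarrow0$, bounded convergence shows that $M\to1$ and $\mathbb E\pi(X)\to1-2V/\omega$. As $\delta\downarrow0$, we have $V\to2\ell-d$ and $\omega\to2\ell$. Thus $\rho_d\le(d-\ell)/\ell\le4/(d-4)$. ∎

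## 4 Application to the algorithm and to coskewness

### 4.1 Regular marginals

Take an $n\times d$ matrix, and let $\Lambda_n$ be the mean of its row products. Permute the rows within a block of at most $k$ columns for as long as some such move strictly increases $\Lambda_n$. This is Algorithm 3.1 of Bernard et al. (2023), restricted to small blocks and with an exhaustive stopping rule.

The procedure terminates because there are finitely many arrangements. At termination the empirical law of the rows is $k$-stationary, since two rows violating (2.2) could be improved by a swap.

**Corollary 4.1 (Consistency).** *Let $F_1,\dots,F_d$ be regular. Suppose that, as $n\to\infty$, the empirical law of column $i$ converges to $F_i$ weakly and in $d$-th absolute moment. Start from arbitrary arrangements and run the procedure to termination.*

1. *If $k\ge2$, or if $k=1$ and $d\le4$, then $\Lambda_n\to M$.*
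2. *For $k=1$ and any $d\ge3$, $\liminf\Lambda_n\ge M/(2d+2)$.*
3. *For $d=3$, the empirical law of the rows converges weakly to the law of $(\sigma_iq_i(U))_{i\le3}$. Here $U$ is standard uniform, and $\sigma$ is independent of $U$ and uniform on the even vectors.*

*Proof.* The terminal laws $\mu_n$ are tight. Let $\mu$ be a subsequential limit. It has marginals $F_i$. The set of pairs violating (2.2) is open and $\mu_n\otimes\mu_n$-null, hence $\mu\otimes\mu$-null. So $\mu$ is $k$-stationary.

The bound $|\pi(x)|\le\frac1d\sum_i|x_i|^d$ gives uniform integrability, so $\Lambda_n\to\int\pi\,d\mu$ along the subsequence. Theorems 3.1–3.3 give (1) and (2).

For $d=3$, the limit has $\beta\equiv0$, that is, $\mathbb E[\sigma\mid T]=0$. The four even vectors are affinely independent with barycentre zero. So $\sigma$ is uniform given $T$, which proves (3). ∎

The assumption on the columns holds almost surely for the simulated columns used by Bernard et al. (2023). The limit in (3) has their cross product copula. For uniform marginals, Theorem 3.1 also characterizes the maximum of their standardized rank coskewness $32\,\mathbb E\prod_{i=1}^3(U_i-\frac12)$. It equals $1$ exactly when each $U_i-\frac12$ is comonotonic with the product of the other two centred ranks.

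### 4.2 Marginals that are not regular

**Proposition 4.1.** *For $d=3$, a coupling can satisfy (2.2) for every $I$ without attaining $M$ in each of the following cases.*

1. *The marginals are bounded, symmetric about zero and supported on an interval, but have atoms.*
2. *The marginals are bounded, symmetric about zero and continuous, but two supports have gaps.*
3. *All marginals are the centred lognormal law of $e^{sZ}-e^{s^2/2}$, where $Z\sim N(0,1)$ and $s\ge1$.*

*In case (3), the coupling can be chosen with coskewness at most*
$$\frac{3(2\Phi(s/2)-1)}{(e^{s^2}-1)^{3/2}},$$
*where $\Phi$ is the distribution function of $Z$. The maximal coskewness is at least $(e^{s^2}+2)\sqrt{e^{s^2}-1}$.*

*Proof.* In (1) and (2) we use (3.9), with $\sigma$ uniform on the even vectors in the first stage $(-1,0)$.

(1) Take $\sigma=(1,1,1)$ on $(0,1)$. On $(1,4)$, let $\sigma$ be uniform on the vectors with two minus signs. Let every $Q_i(r)$ equal $1+r$ on $[-1,0]$, $1$ on $[0,2]$, and $r-1$ on $[2,4]$.

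Then $e_1=e_2=e_3$, and $e=0$ on $(-1,1]$, so Lemma 3.5 applies. On $(1,4)$ we have $e_1>0$, so the three absolute values are not all equal. The arithmetic-geometric mean inequality gives $\mathbb E\pi(X)<\mathbb E|X_1|^3=M$.

(2) Let $\sigma$ be uniform on the even vectors with $\sigma_1=1$ on $(0,1)$, and on those with $\sigma_1=-1$ on $(1,2)$. Take $Q_1(r)=1+r$. Then $X_1$ is uniform on $(-3,3)$, and $|X_1|$ equals $1+T$, $1+2T$ and $2T-1$ on the three stages. For the other coordinates we allow a jump: $|X_2|=|X_3|$ equals $1+T$ for $T<1$ and $3(1+T)$ for $T>1$.

Every $|X_{-i}|$ is nondecreasing in $T$, and so is every $|X_i|$ for a fixed sign $\sigma_i$. As $\pi(X)>0$, the coupling is 1-stationary. However, by (2.1),
$$3\big(M-\mathbb E\pi(X)\big)=9\int_1^2(2-t)(1+t)^2dt-\int_0^1t(1+t)^2dt>0 .$$

(3) Let $\xi$ have the stated law. Put $m=e^{s^2/2}$ and $p=\mathbb P(\xi<0)=\Phi(s/2)>2/3$. Choose $b>0$ with $\mathbb P(\xi\le-b)=2(1-p)$. Let $Y$ and $W$ be comonotonic, with the laws of $\xi$ given $\xi>0$ and of $-\xi$ given $\xi\le-b$.

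With probability $1-p$ each, let $X$ equal
$$(Y,-W,-W),\qquad(-W,Y,-W),\qquad(-W,-W,Y).$$
With the remaining probability $3p-2$, use a coupling that maximizes the expected product of three copies of the law of $\xi$ given $-b<\xi<0$. Each $X_i$ then has the law of $\xi$.

The values of $(X_i,X_{-i})$ form three comonotonic pieces:

- $(-W,-YW)$, which lies in $(-\infty,-b]\times(-\infty,0]$;
- the piece from the maximizing coupling, which lies in $[-b,0]\times[0,b^2]$;
- $(Y,W^2)$, which lies in $[0,\infty)\times[b^2,\infty)$.

These sets are ordered coordinatewise, so $X$ is 1-stationary. Since $W\le m$,
$$\mathbb E\pi(X)\le3m^2\,\mathbb E\xi_+=3m^3(2\Phi(s/2)-1).$$
Dividing by $(\operatorname{Var}\xi)^{3/2}=m^3(e^{s^2}-1)^{3/2}$ gives the first bound. The second is the skewness of $\xi$, attained when $X_1=X_2=X_3$. For $s\ge1$ the first bound is below $2$ and the second is above $6$. ∎

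**Remark 4.1.** For $s=1$ the two bounds are $0.510\ldots$ and $6.184\ldots$. As $s\to\infty$, they tend to $0$ and $\infty$.

**Remark 4.2.** Condition (2.2) concerns pairs of points. Hence any matrix whose rows are sampled from one of the couplings in Theorem 3.4, Theorem 3.5 or Proposition 4.1 is already terminal for single columns. We do not claim that these matrices are reached from the comonotonic initial matrix used by Bernard et al. (2023).

## 5 Conclusion

For regular marginals, the necessary condition behind block rearrangement characterizes the maximal expected product. The smallest block size that works for all such marginals is one in dimensions three and four, and two in every higher dimension. Single variables guarantee a fraction of the maximum of exact order $1/d$. Without symmetry, the full condition guarantees no positive fraction of the maximal coskewness. The exact values of $\rho_d$ for $d\ge5$ and the rate of convergence in Corollary 4.1 remain open.
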